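\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mag}{\operatorname{Mag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{The Magnitude of Dominated Sets:\\ An Elementary Proof by Triangular Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
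Emmerich showed that the $\ell_1$ magnitude of a finite union of anchored boxes is a positive combination of the volumes of its coordinate projections, and deduced that magnitude is a strictly Pareto compliant quality indicator. We give a short proof of these results, in every dimension and with degenerate boxes allowed, directly from the definition of magnitude. On the grid points of a dominated set, a telescoping sum yields a triangular factorization of the similarity matrix. Magnitude then becomes a sum with one positive term per grid point. Refining the grid gives the projection formula, and positivity of the terms gives strict monotonicity. The proof needs no weight measure, no inclusion--exclusion, and no earlier theorem about magnitude.
\end{abstract}

\section{Introduction}

A quality indicator in multiobjective optimization scores a finite approximation of the Pareto front by a single number. It is strictly Pareto compliant if a better approximation always receives a higher score. For $m$ objectives to be maximized and an anchor point at the origin, a finite set $A\subseteq[0,\infty)^m$ determines the dominated set
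\[
D(A)=\bigcup_{a\in A}[0,a],\qquad [0,a]=\prod_{i=1}^m[0,a_i].
\]
Its volume is the hypervolume indicator. Emmerich~\cite{Emmerich} proposed to use instead its \emph{magnitude}, the metric invariant of Leinster~\cite{Leinster}, taken in the $\ell_1$ metric. The main result of~\cite{Emmerich} is the projection formula
\begin{equation}\label{eq:main}
\Mag(D)=\sum_{S\subseteq[m]}2^{-|S|}\,\lambda_{|S|}(\pi_SD),\qquad D=D(A),
\end{equation}
together with the strict set monotonicity and Pareto compliance that follow from it. Here $[m]=\{1,\dots,m\}$, the map $\pi_S$ keeps the coordinates in $S$, and $\lambda_k$ is $k$-dimensional volume. The term for $S=\emptyset$ is $1$ when $D$ is nonempty.

The first version of~\cite{Emmerich} derives \eqref{eq:main} from the assertion, not proved there, that magnitude is a valuation on dominated sets. The revised version gives a complete proof. It builds a signed weight measure by inclusion--exclusion and applies a theorem of Meckes~\cite[Theorem~2.3]{Meckes} to identify its total mass with the magnitude. Weight measures also underlie the earlier work of Leinster and Meckes on $\ell_1$-convex sets~\cite[Section~4.2]{LeinsterMeckes}. More recently, Emmerich~\cite{EmmerichPermanent} has rewritten \eqref{eq:main} as a single hypervolume, and Wittmann and Boehmer~\cite{WittmannBoehmer} have determined which sums of projected measures are strictly Pareto compliant.

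Our proof stays with finite matrices. Its starting point is the identity $|s-t|=s+t-2\min(s,t)$, by which the similarity of two points depends, up to a diagonal scaling, only on their coordinatewise minimum. Matrices of this kind have a classical triangular factorization, due to Lindstr\"om~\cite{Lindstrom} and Wilf~\cite{Wilf}. We observe that, on the grid points of a dominated set, the telescoping sum that produces this factorization also solves the resulting triangular system. For $m=1$ the outcome is the hyperbolic tangent formula from which Leinster and Willerton~\cite{LeinsterWillerton} obtained the magnitude of an interval, and our passage to the limit follows theirs. Cholesky factorization has also been used to evaluate magnitude numerically; see Limbeck et al.~\cite{Limbeck}.

\begin{example}[Grid points under a three-point front]\label{ex:intro}
Take the set $A=\{(1,3),(3,2),(5,1)\}$ from~\cite[Example~1.1]{Emmerich}, and let $F_N$ consist of the points of $D(A)$ whose coordinates are multiples of $1/N$. Besides the origin, $F_N$ has $8N$ points on the axes and $9N^2$ points off them; see Figure~\ref{fig:grid}. By Lemma~\ref{lem:grid} below, a point with $k$ positive coordinates contributes $\tanh^k\frac1{2N}$. Hence
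\[
\Mag(F_N)=1+8N\tanh\frac1{2N}+9N^2\tanh^2\frac1{2N}
\;\longrightarrow\;1+\frac82+\frac94\qquad(N\to\infty),
\]
and the limit is the right-hand side of \eqref{eq:main}.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.9cm,y=0.9cm]
\filldraw[fill=blue!10,draw=blue!60!black] (0,0)--(5,0)--(5,1)--(3,1)--(3,2)--(1,2)--(1,3)--(0,3)--cycle;
\draw[->] (0,0)--(5.7,0) node[below] {$f_1$};
\draw[->] (0,0)--(0,3.6) node[left] {$f_2$};
\foreach \x/\y in {1/1,2/1,3/1,4/1,5/1,1/2,2/2,3/2,1/3}
  {\draw[blue!40] (\x,\y) rectangle +(-1,-1);}
\foreach \x/\y in {1/1,2/1,3/1,4/1,5/1,1/2,2/2,3/2,1/3}
  {\fill[blue!60!black] (\x,\y) circle (2.2pt);}
\foreach \x/\y in {1/0,2/0,3/0,4/0,5/0,0/1,0/2,0/3}
  {\filldraw[fill=white] (\x,\y) circle (2.2pt);}
\fill (-0.08,-0.08) rectangle (0.08,0.08);
\end{tikzpicture}
\caption{The set $F_1$ of Example~\ref{ex:intro}. Each filled dot accounts for the square to its lower left, each open dot for a segment of an axis, and the origin for the constant term.}
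\label{fig:grid}
\end{figure}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item We compute the magnitude of the grid points of a dominated set exactly, for arbitrary grid spacing, by one matrix factorization.
\item From this we obtain self-contained proofs of Emmerich's projection formula, monotonicity theorem and compliance result~\cite[Theorems~3.3 and~3.4, Corollary~3.7]{Emmerich} in their full generality.
\end{enumerate}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} proves the projection formula and then monotonicity and Pareto compliance. Section~\ref{sec:compare} compares the argument with the weight-measure proof, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries on magnitude and grids in \texorpdfstring{$\ell_1$}{l1}}\label{sec:prelim}

For $x,y\in\R^m$ we write $\|x\|=\sum_i|x_i|$ and $\supp x=\{i:x_i\ne0\}$. The order $x\le y$ and the minimum $x\wedge y$ are coordinatewise. Empty products equal $1$.

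\myparagraph{Finite and compact sets}

\begin{definition}\label{def:mag}
A nonempty finite set $X\subseteq\R^m$ has similarity matrix $Z_X=(e^{-\|x-y\|})_{x,y\in X}$ and magnitude $\Mag(X)=\1^\top Z_X^{-1}\1$. We set $\Mag(\emptyset)=0$. For compact $D\subseteq\R^m$,
\[
\Mag(D)=\sup\{\Mag(X):X\subseteq D\text{ finite}\}.
\]
\end{definition}

This is the standard definition~\cite[Section~3.1]{LeinsterMeckes}. The invertibility of $Z_X$ is well known, and it will also come out of our proof. The next fact is \cite[Corollary~2.4.4]{Leinster}; we include its proof.

\begin{lemma}[passing to a subset]\label{lem:subset}
Let $\emptyset\ne X\subseteq F$ be finite. If $Z_F$ is positive definite, then so is $Z_X$, and $\Mag(X)\le\Mag(F)$.
\end{lemma}

\begin{proof}
The matrix $Z_X$ is a principal submatrix of $Z_F$. Let $w=Z_F^{-1}\1$, and let $v$ be $Z_X^{-1}\1$ extended by zeros. Then $v^\top Z_Fv=v^\top Z_Fw=\Mag(X)$, so $0\le(w-v)^\top Z_F(w-v)=\Mag(F)-\Mag(X)$.
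\end{proof}

\myparagraph{Grids}

\begin{definition}
A \emph{grid} is a set $G=T^m$, where $T\subseteq[0,\infty)$ is finite and contains $0$. For positive $t\in T$, let $t^-$ be its predecessor in $T$, and call $h(t)=t-t^-$ its \emph{gap}. We put $0^-=-\infty$ and $e^{-\infty}=0$.
\end{definition}

Every finite subset of $[0,\infty)^m$ lies in a grid, and by inserting further values into $T$ we can make all gaps as small as we like.

\section{Projection formula, monotonicity, and Pareto compliance}\label{sec:main}

We first treat the grid points of a dominated set, where magnitude can be read off from a factorization.

\begin{lemma}[magnitude of dominated grid points]\label{lem:grid}
Let $D=D(A)$ be nonempty, let $G$ be a grid, and put $F=D\cap G$. Then $Z_F$ is positive definite and
\begin{equation}\label{eq:tanh}
\Mag(F)=\sum_{z\in F}\ \prod_{i\in\supp z}\tanh\frac{h(z_i)}2.
\end{equation}
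\end{lemma}

\begin{proof}
For $c\in\{1,2\}$ and $z\in F$ let $p_c(z)=\prod_{i=1}^m\bigl(e^{cz_i}-e^{cz_i^-}\bigr)>0$. If $x\in F$, then every grid point below $x$ is in $F$. Telescoping in each coordinate therefore gives
\begin{equation}\label{eq:telescope}
\sum_{z\in F,\ z\le x}p_c(z)=e^{c\|x\|}.
\end{equation}
For $x,z\in F$ set $L_{xz}=e^{-\|x\|}$ if $z\le x$ and $L_{xz}=0$ otherwise. When $F$ is listed by nondecreasing norm, $L$ is triangular with positive diagonal, so it is invertible. Let $P=\operatorname{diag}(p_2)$. For $c=1$, equation \eqref{eq:telescope} says that $Lp_1=\1$. For $c=2$, applied at $x\wedge y\in F$, it says that
\[
(LPL^\top)_{xy}=e^{-\|x\|-\|y\|+2\|x\wedge y\|}=e^{-\|x-y\|}.
\]
Thus $Z_F=LPL^\top$ is positive definite, and
\[
\Mag(F)=(L^{-1}\1)^\top P^{-1}(L^{-1}\1)=\sum_{z\in F}\frac{p_1(z)^2}{p_2(z)}.
\]
In the last quotient a zero coordinate contributes the factor $1$, and a coordinate $t>0$ contributes
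\[
\frac{(e^t-e^{t^-})^2}{e^{2t}-e^{2t^-}}=\frac{e^t-e^{t^-}}{e^t+e^{t^-}}=\tanh\frac{h(t)}2.\qedhere
\]
\end{proof}

The projection formula is \eqref{eq:tanh} with $\tanh u$ replaced by $u$.

\begin{theorem}[projection formula]\label{thm:formula}
Let $A\subseteq[0,\infty)^m$ be finite and $D=D(A)$. For every grid $G\supseteq A$,
\begin{equation}\label{eq:formula}
\Mag(D)=\sum_{S\subseteq[m]}2^{-|S|}\,\lambda_{|S|}(\pi_SD)
=\sum_{z\in D\cap G}\ \prod_{i\in\supp z}\frac{h(z_i)}2.
\end{equation}
\end{theorem}

\begin{proof}
All three expressions vanish if $A=\emptyset$, so assume $A\neq\emptyset$.

The second equality counts cells. Fix $S\ne\emptyset$, and assign to each $z\in G$ with $\supp z=S$ the cell $\prod_{i\in S}(z_i^-,z_i]$. These cells are disjoint. For $a\in A\subseteq G$, those with $z\le a$ tile $\prod_{i\in S}(0,a_i]$, which is $\pi_S[0,a]$ up to a null set. Taking the union over $a\in A$ gives
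\begin{equation}\label{eq:cells}
\lambda_{|S|}(\pi_SD)=\sum_{\substack{z\in D\cap G\\ \supp z=S}}\ \prod_{i\in S}h(z_i).
\end{equation}
For $S=\emptyset$ both sides of \eqref{eq:cells} are $1$. Multiplying by $2^{-|S|}$ and summing over $S$ proves the second equality. Denote the common value, which does not depend on $G$, by $\Phi$.

For the first equality, let $X\subseteq D$ be finite and nonempty, and let $0<\theta<1$. Since $\tanh u\le u$ for $u>0$ and $\tanh(u)/u\to1$ as $u\to0$, there is a grid $G\supseteq A\cup X$ all of whose gaps $h$ satisfy $\theta h/2\le\tanh(h/2)\le h/2$. Comparing \eqref{eq:tanh} term by term with the last sum in \eqref{eq:formula}, we get
\[
\theta^m\Phi\le\Mag(D\cap G)\le\Phi.
\]
By Lemma~\ref{lem:subset}, the upper bound gives $\Mag(X)\le\Phi$. As $X$ was arbitrary, $\Mag(D)\le\Phi$. The lower bound gives $\Mag(D)\ge\theta^m\Phi$, and we let $\theta\to1$.
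\end{proof}

The grid sum in \eqref{eq:formula} also settles monotonicity.

\begin{theorem}[weak and strict set monotonicity]\label{thm:mono}
Let $A,B\subseteq[0,\infty)^m$ be finite with $D(A)\subseteq D(B)$. Then $\Mag(D(A))\le\Mag(D(B))$, with equality only if $D(A)=D(B)$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:formula} to both sets with one grid $G\supseteq A\cup B$. All terms of the grid sums are positive, and each term for $D(A)$ also occurs for $D(B)$. If $D(A)\neq D(B)$, then some $b\in B$ lies outside $D(A)$, and $z=b$ supplies an additional term.
\end{proof}

\myparagraph{From set monotonicity to Pareto compliance}

Write $A\preceq B$ if for each $a\in A$ there is $b\in B$ with $a\le b$.

\begin{corollary}[weak and strict Pareto compliance]\label{cor:pareto}
Fix an anchor point $r\in\R^m$. For finite sets $A\subseteq r+[0,\infty)^m$ put $I(A)=\Mag(D(A-r))$. If $A\preceq B$, then $I(A)\le I(B)$. If also $B\not\preceq A$, then $I(A)<I(B)$.
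\end{corollary}

\begin{proof}
The relation $A\preceq B$ is equivalent to $D(A-r)\subseteq D(B-r)$, so Theorem~\ref{thm:mono} applies.
\end{proof}

\begin{remark}[integer-valued objectives]\label{rem:integer}
The conclusion of~\cite{Emmerich} suggests studying the magnitude of finite sets for problems with integer-valued objectives. For finite $A\subseteq\Z_{\ge0}^m$, equations \eqref{eq:tanh} and \eqref{eq:cells} on a grid with unit gaps give
\[
\Mag\bigl(D(A)\cap\Z^m\bigr)=\sum_{S\subseteq[m]}\bigl(\tanh\tfrac12\bigr)^{|S|}\,\lambda_{|S|}(\pi_SD(A)).
\]
The proof of Theorem~\ref{thm:mono}, with \eqref{eq:tanh} in place of \eqref{eq:formula}, shows that this discrete indicator is strictly Pareto compliant as well.
\end{remark}

\section{Advantages and disadvantages of the finite argument}\label{sec:compare}

The simplest complete earlier proof that we know is the one in the revised version of~\cite{Emmerich}.\footnote{According to its introduction, \cite{EmmerichPermanent} also derives the formula from the similarity kernel, in its Appendix~D. We have not seen that appendix, and our comparison does not cover it.} For $n$ boxes it has five stages.
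\begin{enumerate}[leftmargin=2em]
\item The potential of the weight measure of a box is computed by integration, both inside and outside the box.
\item These measures are combined with alternating signs over the $2^n-1$ intersections of boxes. A sign-reversing pairing shows that the result is a weight measure on the union.
\item Two theorems are imported: subsets of $\ell_1^m$ are positive definite, and on a compact positive definite space the mass of a weight measure equals the magnitude.
\item The mass is evaluated by a second inclusion--exclusion, using a lemma that projections commute with intersections of downward closed sets.
\item For strictness, a separate argument selects a projection and finds a set of positive measure that it gains.
\end{enumerate}

Here the single identity \eqref{eq:telescope} takes the place of the first two stages and proves positive definiteness at the same time. The weight-measure theorem, which is where the earlier proof passes from finite to compact sets, is replaced by Lemma~\ref{lem:subset} and the limit $\tanh(u)/u\to1$. One count of disjoint cells replaces the last two stages. The interval and product formulas for magnitude are not needed either, and boxes with sides of length zero require no separate treatment.

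The earlier proof does give something that ours does not, namely an explicit weight measure on $D$. Also, the grid sum can have exponentially many terms in $m$, so for computation the reductions to hypervolume in~\cite{Emmerich,EmmerichPermanent} remain preferable.

\section{Conclusion}\label{sec:conclusion}

A dominated set contains every grid point below any of its points. This property makes the sum \eqref{eq:telescope} telescope, so that magnitude splits into one positive term per grid point. Grouping the terms by their nonzero coordinates gives the projection volumes, with hypervolume arising from the points whose coordinates are all positive. A strictly better approximation set dominates at least one more point of a common grid, which is why its magnitude is strictly larger. A natural next step is to examine the discrete indicator of Remark~\ref{rem:integer} as a selection criterion in combinatorial multiobjective optimization.

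\begin{thebibliography}{10}

\bibitem{Emmerich}
M.~T.~M. Emmerich.
\newblock The magnitude of dominated sets: a Pareto compliant indicator grounded in metric geometry.
\newblock arXiv:2604.18147, 2026. First and revised versions.

\bibitem{EmmerichPermanent}
M.~T.~M. Emmerich.
\newblock On the arithmetic complexity of hypervolume indicator computation and Klee's measure problem: lower bounds via reduction from the permanent.
\newblock arXiv:2612.01636, 2026.

\bibitem{Leinster}
T.~Leinster.
\newblock The magnitude of metric spaces.
\newblock \emph{Documenta Mathematica}, 18:857--905, 2013.

\bibitem{LeinsterMeckes}
T.~Leinster and M.~W. Meckes.
\newblock The magnitude of a metric space: from category theory to geometric measure theory.
\newblock In \emph{Measure Theory in Non-Smooth Spaces}, De Gruyter Open, 2017. Numbering as in arXiv:1606.00095.

\bibitem{LeinsterWillerton}
T.~Leinster and S.~Willerton.
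\newblock On the asymptotic magnitude of subsets of Euclidean space.
\newblock \emph{Geometriae Dedicata}, 164:287--310, 2013.

\bibitem{Limbeck}
K.~Limbeck, R.~Andreeva, R.~Sarkar, and B.~Rieck.
\newblock Metric space magnitude for evaluating the diversity of latent representations.
\newblock arXiv:2311.16054, 2023.

\bibitem{Lindstrom}
B.~Lindstr\"om.
\newblock Determinants on semilattices.
\newblock \emph{Proceedings of the American Mathematical Society}, 20:207--208, 1969.

\bibitem{Meckes}
M.~W. Meckes.
\newblock Positive definite metric spaces.
\newblock \emph{Positivity}, 17:733--757, 2013.

\bibitem{Wilf}
H.~S. Wilf.
\newblock Hadamard determinants, M\"obius functions, and the chromatic number of a graph.
\newblock \emph{Bulletin of the American Mathematical Society}, 74:960--964, 1968.

\bibitem{WittmannBoehmer}
M.~T. Wittmann and N.~Boehmer.
\newblock Understanding Pareto compliant quality indicators via axiomatic analysis.
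\newblock arXiv:2612.23361, 2026.

\end{thebibliography}

\end{document}
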